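# The Price of Decentralization in Bias-Resilient $H_\infty$ Estimation Is 3 dB on Symmetric Isotropic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of observers of a linear time-invariant plant. An adversary may bias every component of every observer, and the observers are corrected by feedback from their innovations. We ask how much $H_\infty$ performance is lost because each node sees only its own innovations. Links are assumed isotropic: each carries the sender's whole estimate, with the same noise level in all directions. If every link has equal quality in both directions, then doubling the link quality lets explicit local controllers attain every attenuation level above the centralized optimum. In the worst case over sensors, the factor 2 is necessary on every such network. On unchanged links the optimal level grows by a factor of at most $\sqrt2$, which is also sharp. On a general connected directed graph, a finite factor valid for all plants and sensors exists exactly when the graph is strongly connected. When links may be oriented within isotropic budgets, one eigenvalue gives the best level exactly for trees and for commuting sensor matrices, and within $\sqrt2$ otherwise. The lower bounds cover nonlinear time-varying controllers of any order.

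## I. Introduction

In a biasing misappropriation attack, an intruder adds a slowly varying signal to the dynamics of some observers in a network. Deghat, Ugrinovskii, Shames and Langbort [2] showed that such attacks can be detected from the innovations of the observers. Ugrinovskii [1] fed the detector outputs back to cancel the attack, using the decoupled Riccati equations of [3]. He also proposed to choose the communication graph by computing a guaranteed attenuation level for each candidate.

The conditions in [1]–[3] are sufficient only. They do not say whether a poor level is due to the design method, to the graph, or to the requirement that nodes act on their own information. Related work optimizes graphs through matrix inequalities [4], constructs suboptimal distributed filters [5], or evaluates the $H_\infty$ norm of given Laplacian dynamics [6]. We know of no design for observers with noisy links that is guaranteed to be within a constant factor of optimal.

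For certain symmetric systems, Lidström and Rantzer [7] and Bergeling, Pates and Rantzer [8] found optimal $H_\infty$ controllers that are sparse. Our centralized benchmark, Theorem 1, is a result of that kind. Its controller needs the innovation of each link at *both* ends of the link, whereas a sender does not know how its message was corrupted.

In this paper we determine the cost of that missing knowledge. We measure it by the factor by which the links must be improved for local controllers to catch up with the best centralized one. We work with time-invariant plants and sensors, attacks on all observer components, and controllers driven by innovations. In this setting the contributions are as follows.

(a) On every symmetric isotropic network the worst-case factor is exactly 2. The gains that achieve it are obtained from linear equations. Unlike those in [1], [2], the controllers exchange no additional messages.

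(b) On a connected isotropic network the factor is finite if and only if the graph is strongly connected. We find it exactly for two-way trees. For scalar plants we find it within a factor of 4 on every graph.

(c) For isotropic link budgets, we solve the topology selection problem exactly for trees and for commuting sensor matrices. In general we solve it at the cost of doubling the budgets, and no smaller factor always recovers the centralized level.

The design extends to matrices the ground state transform for Schrödinger operators on graphs [9]. It uses coupled Lyapunov equations familiar from Markov jump systems [10]. The constant 2 was suggested by the Araki–Yamagami inequality [11]. Randomizing the adversary is an idea from team decision theory, cf. [12], and the path argument follows [13]. The benefit of asymmetric gains is known for vehicle platoons [14].

Section II describes the model and the problem. Section III contains the design and the lower bounds. Section IV gives an example, and Section V concludes.

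*Notation.* The symbol $'$ denotes the transpose, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. Symmetric matrices are ordered by definiteness. A signal written without node indices is the stack of its node components. We repeatedly use Lyapunov's theorem: if $\Psi>0$ and $X=X'$, then $\Psi X+X\Psi>0$ implies $X>0$.

## II. Biasing attacks and the price of decentralization

### A. Observer networks under biasing attacks

Following [1], consider a plant with state $x\in\mathbf R^n$, observed by $N\ge2$ nodes:
$$\dot x=Ax+Bw,\qquad y_i=C_ix+v_i,\qquad c_{ij}=W_{ij}\hat x_j+v_{ij}.$$
Here $y_i$ is the measurement of node $i$, $\hat x_j$ is the estimate of node $j$, and $c_{ij}$ is the message that $i$ receives from $j$. All matrices are constant. The noise coefficient matrices of [1] are assumed to have full row rank and have been normalized to $I$. Put
$$S_i=C_i'C_i,\qquad \Lambda_{ij}=W_{ij}'W_{ij},$$
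with $\Lambda_{ij}=0$ if there is no link from $j$ to $i$.

The network is *isotropic* if $W_{ij}=\sqrt{\kappa_{ij}}\,I$. Equivalently, $\hat x_j$ is transmitted with noise coefficient $\kappa_{ij}^{-1/2}I$. We call $\kappa_{ij}$ the *quality* of the link and identify the network with $\kappa=[\kappa_{ij}]$. Doubling a quality lowers the noise by 3 dB. The network is *symmetric* if $\kappa=\kappa'$.

The observers are
$$\dot{\hat x}_i=A\hat x_i+u_i+f_i ,$$
where $u_i$ collects all correction terms and $f_i\in\mathbf R^n$ is the attack. This is the case $F_i=I$ of [1]. As in [1], [2], an attack is measured by its deviation from a low-pass model:
$$\dot{\hat f}_i=f_i-\hat f_i,\qquad \hat f_i(0)=0,\qquad \nu_i=\hat f_i-f_i .$$
It is *admissible* if $\nu_i\in L_2[0,\infty)$. For instance, a constant plus an $L_2$ masking signal is admissible.

The errors $e_i=x-\hat x_i$ and the innovations $\zeta_i=y_i-C_i\hat x_i$, $\zeta_{ij}=c_{ij}-W_{ij}\hat x_i$ satisfy
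$$\dot e_i=Ae_i+Bw-u_i-f_i,\qquad \zeta_i=C_ie_i+v_i,\qquad \zeta_{ij}=W_{ij}(e_i-e_j)+v_{ij}.\tag{1}$$
We abbreviate the last two equations as $\zeta=\mathcal Ce+v$.

### B. The problem

**Definition 1.** A *centralized controller* is a causal map $\zeta\mapsto u$ for which (1) has a unique solution on $[0,\infty)$ for all initial states and all locally square integrable inputs. It is *local* if, in addition:

- each $u_i$ depends only on $\zeta_i$ and $\zeta_{ij}$, $j\ne i$;
- each node, run alone on locally square integrable data $y_i,c_{ij},f_i$, produces a unique estimate that depends measurably on these data.

Linearity, time invariance and finite order are not required. The scheme of [1], with unattacked controllers and noise-free messages between them, is a centralized controller in this sense.

**Definition 2.** A controller *attains the level* $\gamma>0$ if, for all initial states, inputs and $t\ge0$,
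$$\int_0^t\|e\|^2\le\gamma^2\Big(\|e(0)\|^2+\int_0^t\big(\|v\|^2+\|w\|^2+\|\nu\|^2\big)\Big).\tag{2}$$
The infimum of the attainable levels is denoted $\gamma_c$ for centralized controllers and $\gamma_d$ for local ones.

Clearly $\gamma_c\le\gamma_d$.

**Definition 3.** The *price of decentralization* $\beta(\kappa)$ of an isotropic network is the infimum of the numbers $\beta>0$ such that
$$\gamma_d(\beta\kappa)\le\gamma_c(\kappa)\quad\text{for all } n,\ A,\ B,\ C_1,\dots,C_N .$$
The same quantity restricted to $n=1$ is $\beta_1(\kappa)$, so that $\beta_1(\kappa)\le\beta(\kappa)$.

The results are stated in terms of one eigenvalue. For weights $a_{ij}=a_{ji}\ge0$, let
$$\lambda(a)=\min_{\|e\|=1}\Big(\sum_ie_i'S_ie_i+\sum_{i<j}a_{ij}\|e_i-e_j\|^2\Big).$$
It is nondecreasing in $a$, and $\lambda(a/2)\ge\lambda(a)/2$.

## III. Design of local resilient observers

### A. Feedback attack compensator

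For a constant matrix $K$, let $r=K\zeta$, with components $r_i\in\mathbf R^n$. We use the proportional-integral controllers
$$u_i=kr_i-\chi_i,\qquad \dot\chi_i=-kr_i,\qquad \chi_i(0)=0.\tag{3}$$
Their performance is governed by the quadratic form
$$Q(e)=2e'K\mathcal Ce-\|K'e\|^2 .$$

**Lemma 1.** Suppose $Q(e)\ge\mu\|e\|^2$ for all $e$, and $\mu>\gamma^{-2}$. For all sufficiently large $k$, the controller (3) has the following properties.

(i) It attains the level $\gamma$. Without disturbances and attacks, $e$ and $\chi$ decay exponentially.

(ii) Under $L_2$ disturbances and admissible attacks, $e\to0$ and $\chi_i-f_i\in L_2[0,\infty)$. Moreover, $\chi_i\to0$ at every unattacked node.

*Proof:* Let $\delta_i=\hat f_i-\chi_i+e_i$. Then $\chi_i-f_i=e_i-\delta_i+\nu_i$, $\delta(0)=e(0)$, and
$$\dot e_i=(A+I)e_i-\delta_i+\nu_i+Bw-kr_i,\qquad \dot\delta_i=(A+I)e_i-\delta_i+Bw .$$
Also,
$$-2e'r=-2e'K\mathcal Ce-2e'Kv\le-Q(e)+\|v\|^2 .$$
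Let $V=(\|e\|^2+\|\delta\|^2)/k$. By Young's inequality there is $c\ge2$, depending only on $\|A\|$, $\|B\|$ and $N$, such that
$$\dot V\le-\Big(\mu-\frac ck\Big)\|e\|^2-\frac1k\|\delta\|^2+\|v\|^2+\frac ck\big(\|w\|^2+\|\nu\|^2\big).$$
Take $k\ge c$ with $\mu-c/k\ge\gamma^{-2}$. Integration gives (2). The inequality also shows that the $(e,\delta)$ system is exponentially stable. Under $L_2$ inputs its state therefore lies in $L_2$ and tends to zero, which gives the remaining claims. $\square$

**Remark 1.** As in [1], the attack may also enter the controller through a known matrix $F_{c,i}$. In that case use $\dot\chi_i=-kr_i+F_{c,i}(f_i+u_i)$. With $E_i=I-F_{c,i}$ and $\delta_i=\hat f_i-\chi_i+E_ie_i$, one finds
$$\dot e_i=(A+E_i)e_i-\delta_i+\nu_i+Bw-kr_i,\qquad \dot\delta_i=-\delta_i+E_i(e_i+Ae_i+Bw),$$
and the same proof applies. It also applies to bounded time-varying $A$ and $B$. The lower bounds below are claimed only for the model of Section II.

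All our lower bounds use one attack. Let $\sigma(t)=\min(t,1)$. Given $\xi_1,\dots,\xi_N\in\mathbf R^n$, take
$$x(0)=\hat x_i(0)=0,\qquad w=0,\qquad f_i=(\sigma A-\dot\sigma I)\xi_i .\tag{4}$$
This attack is constant for $t>1$. Hence $\int_0^\infty\|\nu\|^2\le c_0\|\xi\|^2$, where $c_0$ depends only on $A$.

**Theorem 1.** For every network, $\gamma_c^{-2}=\lambda_{\min}(\mathcal C'\mathcal C)$. For an isotropic network this equals $\lambda(\kappa+\kappa')$.

*Proof:* The choice $K=\mathcal C'$ gives $Q(e)=\|\mathcal Ce\|^2$. By Lemma 1, $\gamma_c^{-2}\ge\lambda_{\min}(\mathcal C'\mathcal C)$.

Conversely, let a controller attain $\gamma$. With zero inputs and zero initial state, (2) forces $e=0$. Thus the controller maps $\zeta=0$ to $u=0$. Now apply (4) with $v=-\sigma\mathcal C\xi$. Then $e=\sigma\xi$, $\zeta=0$, $u=0$ is the closed-loop solution. Dividing (2) by $t$ and letting $t\to\infty$ gives $\|\xi\|^2\le\gamma^2\|\mathcal C\xi\|^2$. $\square$

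### B. The design procedure

With $K=\mathcal C'$, the signal $r_i$ depends on $\zeta_{ji}$, which is not available at node $i$. We use instead the local combination
$$r_i=C_i'\zeta_i+\sum_{j\ne i}G_{ij}W_{ij}'\zeta_{ij},\tag{5}$$
with $n\times n$ gains $G_{ij}$. For this choice,
$$Q(e)=\sum_ie_i'S_ie_i+\sum_{i\ne j}q_{ij},\qquad q_{ij}=2e_i'G_{ij}\Lambda_{ij}(e_i-e_j)-e_i'G_{ij}\Lambda_{ij}G_{ij}'e_i .\tag{6}$$
The gains are derived from the following technical result.

**Lemma 2.** Let $a_{ij}=a_{ji}\ge0$ and $\mu<\lambda(a)$.

(i) The linear equations
$$\sum_ja_{ij}(\Psi_i-\Psi_j)+\tfrac12(S_i\Psi_i+\Psi_iS_i)-\mu\Psi_i=I,\qquad i=1,\dots,N,\tag{7}$$
have a unique symmetric solution, and $\Psi_i>0$ for all $i$.

(ii) Suppose symmetric matrices $R_{ij}$ satisfy
$$\Psi_iR_{ij}+R_{ij}\Psi_i\ge2(\Psi_i-\Psi_j)\quad\text{whenever }a_{ij}>0.\tag{8}$$
Then $S_i+\sum_ja_{ij}R_{ij}>\mu I$ for all $i$.

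*Proof:* The left side of (7) defines an operator $\mathcal T$ on $N$-tuples of symmetric matrices. Use the inner product $\langle X,Y\rangle=\sum_i\operatorname{tr}X_iY_i$. Applying the definition of $\lambda(a)$ to each column of $[X_1\ \cdots\ X_N]'$ gives
$$\langle X,\mathcal TX\rangle\ge(\lambda(a)-\mu)\langle X,X\rangle .$$
Hence (7) has a unique solution.

Write $\Psi_i=\Psi_i^+-\Psi_i^-$, where $\Psi_i^\pm\ge0$ and $\Psi_i^+\Psi_i^-=0$. Then
$$\langle\Psi^-,\mathcal T\Psi^+\rangle=-\sum_{i\ne j}a_{ij}\operatorname{tr}\Psi_i^-\Psi_j^+\le0 .$$
Therefore
$$0\le\sum_i\operatorname{tr}\Psi_i^-=\langle\Psi^-,\mathcal T\Psi\rangle\le-\langle\Psi^-,\mathcal T\Psi^-\rangle,$$
which forces $\Psi^-=0$. If $\Psi_iz=0$, then (7) gives $\|z\|^2=-\sum_ja_{ij}z'\Psi_jz\le0$. This proves (i).

For (ii), let $X=S_i-\mu I+\sum_ja_{ij}R_{ij}$. By (7) and (8), $\Psi_iX+X\Psi_i\ge2I$, so $X>0$. $\square$

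For an isotropic network $\kappa$, put $b_{ij}=\min(\kappa_{ij},\kappa_{ji})$. Given $\gamma$ with $\gamma^{-2}<\lambda(b)$, the design has three steps.

*Step 1. Node matrices.* Choose $\mu\in(\gamma^{-2},\lambda(b))$ and solve (7) with $a=b$.

*Step 2. Link gains.* For each pair with $b_{ij}>0$, solve the Sylvester equation
$$\Psi_i\Gamma_{ij}+\Gamma_{ij}\Psi_j=\Psi_i-\Psi_j\tag{9}$$
and set $G_{ij}=(b_{ij}/\kappa_{ij})\Gamma_{ij}$. The solution is unique because $\Psi_i,\Psi_j>0$. Set all other gains to zero.

*Step 3. The controlled observer.* Use (3) and (5), with $k$ as in Lemma 1.

Steps 1 and 2 are performed off-line and do not involve $A$ or $B$. Each node then runs $2n$ states.

**Theorem 2.** On any isotropic network, this procedure attains every level $\gamma$ with $\gamma^{-2}<\lambda(b)$. In particular, on a symmetric isotropic network,
$$\gamma_d(2\kappa)\le\gamma_c(\kappa)\le\gamma_d(\kappa)\le\sqrt2\,\gamma_c(\kappa).\tag{10}$$
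No constant smaller than $\sqrt2$ is valid for all such networks, even for $n=1$.

*Proof:* Transposing (9) shows that $\Gamma_{ji}=-\Gamma_{ij}'$. The terms of $q_{ij}+q_{ji}$ containing both $e_i$ and $e_j$ therefore cancel. Since $b_{ij}^2/\kappa_{ij}\le b_{ij}$, we obtain
$$q_{ij}+q_{ji}\ge b_{ij}\big(e_i'R_{ij}e_i+e_j'R_{ji}e_j\big),\qquad R_{ij}=I-(I-\Gamma_{ij})(I-\Gamma_{ij})' .$$
With $\Gamma=\Gamma_{ij}$, equation (9) reads $\Psi_i(I-\Gamma)=(I+\Gamma)\Psi_j$. Hence
$$\begin{aligned}\Psi_iR_{ij}+R_{ij}\Psi_i&=2\Psi_i-(I+\Gamma)\Psi_j(I-\Gamma)'-(I-\Gamma)\Psi_j(I+\Gamma)'\\&=2(\Psi_i-\Psi_j)+2\Gamma\Psi_j\Gamma' .\end{aligned}$$
Thus (8) holds. Lemma 2 and (6) give $Q(e)\ge\mu\|e\|^2$, and Lemma 1 proves the first claim.

For symmetric $\kappa$ we now have $\gamma_d(\kappa)^{-2}\ge\lambda(\kappa)$, while $\gamma_c(\kappa)^{-2}=\lambda(2\kappa)\le2\lambda(\kappa)$ by Theorem 1. This proves (10).

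For the last claim, take $n=1$ and a star with hub 1 and unit qualities in both directions. Let $C_1=0$, and let $S_j=s$ at every leaf. As $s\to\infty$, $\gamma_c^{-2}\to2(N-1)$.

Let a local controller attain $\gamma$, and apply (4) with $\xi=(1,0,\dots,0)'$. Let $e_j$ be the error of leaf $j$ when it is run alone on the data $y_j=0$, $c_{j1}=-\sigma$. Choose $v_{1j}=e_j-\sigma$ and set all other disturbances to zero. The closed-loop solution then has zero innovations at the hub, $u_1=0$, $e_1=\sigma$, and these errors $e_j$ at the leaves. The largest Laplacian eigenvalue of the star is $N$, so
$$\|v\|^2=\sum_{j\ge2}(e_j-e_1)^2\le N\|e\|^2 .$$
Since $\int_0^t\|e\|^2\to\infty$, inequality (2) forces $\gamma^2\ge1/N$. Thus $\gamma_d^2/\gamma_c^2$ comes arbitrarily close to 2 for large $N$ and $s$. $\square$

### C. The price of decentralization on a given graph

We first prove a lower bound for all local controllers. The adversary draws the biases at random and keeps the innovations of each node independent of that node's own bias.

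**Lemma 3.** Consider any network, and let $d>0$ satisfy $\sum_i\Lambda_{ij}\le dI$ for all $j$. Let $\xi_1,\dots,\xi_N$ be jointly Gaussian with zero mean, and put
$$\theta_{ij}=\mathsf E[\xi_i-\xi_j\mid\xi_i],\qquad J=\sum_{i\ne j}\mathsf E\|W_{ij}\theta_{ij}\|^2 .$$
If a local controller attains a level $\gamma$ with $\gamma^2d<1$, then
$$\sum_i\mathsf E\,\xi_i'(\gamma^{-2}I-S_i)\xi_i\le\frac{J}{1-\gamma^2d}.\tag{11}$$

*Proof:* Each $\theta_{ij}$ is linear in $\xi_i$. The family of residuals $\tilde\xi_{ij}=\xi_i-\xi_j-\theta_{ij}$, $j\ne i$, is independent of $\xi_i$.

Run node $i$ alone from the zero state, on the data $y_i=0$, $f_i=0$, $c_{ij}=\sigma W_{ij}\tilde\xi_{ij}$. Call its estimate $-p_i$. Then $p_i$ is independent of $\xi_i$. It satisfies $\dot p_i=Ap_i-u_i$, where $u_i$ is the response to
$$\zeta_i=C_ip_i,\qquad \zeta_{ij}=W_{ij}(p_i+\sigma\tilde\xi_{ij}).$$

For each realization of $\xi$, apply to the network the attack (4) and the disturbances
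$$v_i=-\sigma C_i\xi_i,\qquad v_{ij}=W_{ij}(p_j-\sigma\theta_{ij}).$$
Substitution into (1) shows that $e_i=\sigma\xi_i+p_i$ is the closed-loop solution, with the same innovations as above. For any $\varepsilon\in(0,1)$,
$$\|v\|^2\le\sigma^2\sum_i\xi_i'S_i\xi_i+\frac d\varepsilon\|p\|^2+\frac{\sigma^2}{1-\varepsilon}\sum_{i\ne j}\|W_{ij}\theta_{ij}\|^2 .$$

First take $\varepsilon>\gamma^2d$. Then (2) bounds $\int_0^t\|p\|^2$ by a $t$-dependent constant times $\|\xi\|^2$, so all expectations below are finite. By independence,
$$\mathsf E\int_0^t\|e\|^2=\mathsf E\|\xi\|^2\int_0^t\sigma^2+\mathsf E\int_0^t\|p\|^2 .$$
Now take $\varepsilon=\gamma^2d$ and the expectation of (2). The terms in $p$ cancel. Dividing by $t$ and letting $t\to\infty$ gives (11). $\square$

The next two lemmas deal with one-way links.

**Lemma 4.** Let $a_{ij}=a_{ji}\ge0$ and $\mu<\lambda(a)$. There are matrices $T_{ij}>0$ with $T_{ji}=T_{ij}^{-1}$ such that
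$$S_i+\vartheta\sum_ja_{ij}(I-T_{ij})\ge\mu I,\qquad i=1,\dots,N,\tag{12}$$
with $\vartheta=2$. One can take $\vartheta=1$ if the matrices $S_i$ commute or the graph of $a$ is a tree.

*Proof:* Let $\Psi$ solve (7). For $i<j$, put $\Sigma=\Psi_i+\Psi_j$ and let $T=T_{ij}>0$ solve $\Psi_iT+T\Psi_i=\Sigma$. Then $R_{ij}=2(I-T)$ satisfies (8) with equality. Moreover, $\Psi_iT^{-1}+T^{-1}\Psi_i=T^{-1}\Sigma T^{-1}$, so
$$\Psi_jT^{-1}+T^{-1}\Psi_j=\Sigma-(I-T^{-1})\Sigma(I-T^{-1})\le\Sigma .$$
Thus $R_{ji}=2(I-T^{-1})$ also satisfies (8), and Lemma 2 gives (12) with $\vartheta=2$.

If the $S_i$ commute, diagonalize them in a common orthonormal basis. The injective operator $\mathcal T$ preserves tuples of diagonal matrices, so the $\Psi_i$ are diagonal. Apply Lemma 2 with $T_{ij}=\Psi_i^{-1}\Psi_j$ and $R_{ij}=I-T_{ij}$.

If the graph is a tree, choose a root. The matrix of the form defining $\lambda(a)$, minus $\mu I$, is positive definite. Block Gaussian elimination from the leaves therefore produces positive definite pivots
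$$P_i=S_i-\mu I+\sum_ja_{ij}I-\sum_{j\text{ child of }i}a_{ij}^2P_j^{-1}.$$
For each child $j$ of $i$, set $T_{ij}=a_{ij}P_j^{-1}$ and $T_{ji}=P_j/a_{ij}$. With $\vartheta=1$, the left side of (12) equals $\mu I+P_i$ at the root and $\mu I$ elsewhere. $\square$

For $0<\tau_0\le\tau_1$, $g=1-\tau_0/\tau_1$ and real $x_0,x_1$, we have
$$2gx_1(x_1-x_0)-g^2x_1^2\ge(\tau_1-\tau_0)\Big(\frac{x_1^2}{\tau_1}-\frac{x_0^2}{\tau_0}\Big).\tag{13}$$
Indeed, the difference of the two sides is $g(\tau_0x_1-\tau_1x_0)^2/(\tau_0\tau_1)$.

**Lemma 5.** Let $\alpha>0$, $T_{ij}>0$ and $T_{ji}=T_{ij}^{-1}$. Let $\Pi_{ij}$ be the orthogonal projector onto the eigenspaces of $T_{ij}$ with eigenvalues below 1. Suppose there is a directed path of some length $\ell$ from $j$ to $i$ whose links have $\Lambda=\ell\alpha\Pi_{ij}$ or $\Lambda=\ell\alpha I$. Suppose also that there is such a path, on separate links, with $i$ and $j$ interchanged. Then the gains on these links can be chosen so that their terms in (6) sum to at least
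$$\alpha\big(e_i'(I-T_{ij})e_i+e_j'(I-T_{ji})e_j\big).$$

*Proof:* Take all gains diagonal in an orthonormal eigenbasis of $T_{ij}$, so that the terms split over the eigenvectors. Let $z$ be an eigenvector with eigenvalue $\tau<1$, and put $\tau_m=\tau+(1-\tau)m/\ell$. In direction $z$, use the gain $1-\tau_{m-1}/\tau_m$ on the $m$-th link of the path from $j$ to $i$, and zero gain on the other path. The bounds (13) telescope to
$$\alpha\big((1-\tau)(z'e_i)^2+(1-\tau^{-1})(z'e_j)^2\big).$$
For $\tau>1$, interchange $i$ and $j$ and replace $\tau$ by $\tau^{-1}$. For $\tau=1$, use zero gains. Summing over $z$ proves the claim. $\square$

To state the next theorem, put $a=\kappa+\kappa'$. Let $h\le\infty$ be the least constant such that
$$\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)^2\le h\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)_+^2\quad\text{for all }\psi\in\mathbf R^N .$$
If the graph is strongly connected, choose for each ordered pair with $a_{ij}>0$ a simple directed path $\pi_{ij}$ from $j$ to $i$. Denote its length by $\ell_{ij}$, and let
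$$\rho=\max_{\text{links }l}\ \frac1{\kappa_l}\sum_{(i,j):\,l\in\pi_{ij}}\ell_{ij}a_{ij}.$$

**Theorem 3.** Let $\kappa$ be an isotropic network whose underlying undirected graph is connected.

(i) If $\kappa$ is symmetric, then $\beta_1(\kappa)=\beta(\kappa)=2$.

(ii) If every link has a reverse link, then $\beta(\kappa)\le1+\max\kappa_{ij}/\kappa_{ji}$, with the maximum taken over links. Equality holds when the underlying graph is a tree.

(iii) $\beta(\kappa)<\infty$ if and only if the graph is strongly connected. In that case $\beta(\kappa)\le2\rho$.

(iv) $h/4\le\beta_1(\kappa)\le h$.

*Proof:* We begin with the lower bounds. Suppose $\gamma_d(\beta\kappa)\le\gamma_c(\kappa)$ for all scalar plants and sensors. Fix $\psi_1,\dots,\psi_N>0$ and put $m_i=\sum_ja_{ij}(1-\psi_j/\psi_i)$. Then
$$\sum_{i<j}a_{ij}(e_i-e_j)^2-\sum_im_ie_i^2=\sum_{i<j}a_{ij}\psi_i\psi_j\Big(\frac{e_i}{\psi_i}-\frac{e_j}{\psi_j}\Big)^2 .$$
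For large $s$, take sensors with $S_i=s-m_i>0$. The identity shows that $\gamma_c(\kappa)^{-2}=\lambda(a)=s$. With $e=\psi$, it also gives $\sum_im_i\psi_i^2=\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)^2$.

Let $\xi_i$ be the value of a standard Brownian motion at time $\psi_i^2$. Then $\theta_{ij}=(1-\psi_j^2/\psi_i^2)_+\,\xi_i$. Apply Lemma 3 to the network $\beta\kappa$, let $\gamma^{-2}\uparrow s$, and then let $s\to\infty$. This yields
$$\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)^2\le\beta\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)_+^2\Big(1+\frac{\psi_j}{\psi_i}\Big)^2 .\tag{14}$$
The last factor is at most 4 in every nonzero term. Any real vector $\psi$ can be made positive by adding a constant. Hence $h\le4\beta$.

Next let $U$ be a nonempty proper set of nodes. Denote by $\kappa^{\rm in}$ and $\kappa^{\rm out}$ the total qualities of the links entering and leaving $U$. Take $\psi_i=1$ on $U$ and $\psi_i=\varepsilon$ elsewhere. As $\varepsilon\to0$, (14) becomes
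$$\kappa^{\rm in}+\kappa^{\rm out}\le\beta\kappa^{\rm in}.$$
For a symmetric network this gives $\beta\ge2$. For a tree, cutting a single edge gives the lower bound in (ii). If the graph is not strongly connected, some $U$ has $\kappa^{\rm in}=0<\kappa^{\rm out}$, so no finite $\beta$ exists.

We turn to the upper bounds. For $\beta=1+\max\kappa_{ij}/\kappa_{ji}$ we have $\beta\min(\kappa_{ij},\kappa_{ji})\ge a_{ij}$. Theorems 1 and 2 then complete (i) and (ii). For (iii) and (iv), fix $\mu<\lambda(a)$. By Lemma 1 and Theorem 1, it suffices to find local gains with $Q(e)\ge\mu\|e\|^2$ on the networks $2\rho\kappa$ and $h\kappa$, respectively.

For (iii), take $T_{ij}$ from Lemma 4 with $\vartheta=2$. Give each path $\pi_{ij}$ its own copies of its links, of quality $2\ell_{ij}a_{ij}$. Lemma 5 with $\alpha=2a_{ij}$, together with (12), gives $Q(e)\ge\mu\|e\|^2$ for this network of copies.

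Let the copies of one link have qualities $\kappa^{(1)},\kappa^{(2)},\dots$ and gains $G^{(1)},G^{(2)},\dots$. In the network $2\rho\kappa$ this link has quality $\bar\kappa\ge\sum_m\kappa^{(m)}$. Give it the gain $G=\sum_m\kappa^{(m)}G^{(m)}/\bar\kappa$. The part of (6) that is linear in the gains is unchanged. By the Cauchy–Schwarz inequality, $\bar\kappa GG'\le\sum_m\kappa^{(m)}G^{(m)}G^{(m)\prime}$. Hence merging the copies does not decrease $Q$.

For (iv), let $n=1$ and $h<\infty$. Minimize over $\psi\ge0$ the continuously differentiable function
$$\sum_i(S_i-\mu)\psi_i^2+h\sum_{i\ne j}\kappa_{ij}(\psi_i-\psi_j)_+^2-2\sum_i\psi_i .$$
It is at least $(\lambda(a)-\mu)\|\psi\|^2-2\sum_i\psi_i$, so a minimizer exists. Where $\psi_i=0$, its $i$-th partial derivative is at most $-2$. The minimizer is therefore positive and satisfies
$$(S_i-\mu)\psi_i+h\sum_j\kappa_{ij}(\psi_i-\psi_j)_+-h\sum_j\kappa_{ji}(\psi_j-\psi_i)_+=1 .$$
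With $G_{ij}=(1-\psi_j/\psi_i)_+$, inequality (13) gives $Q(e)\ge\sum_i(\mu+1/\psi_i)e_i^2$. $\square$

**Remark 2.** Balanced in- and out-degrees do not replace symmetry. On a one-way ring with equal qualities, the choice $\psi_i=i$ along the ring shows that $h\ge N$. The price is then at least $N/4$.

### D. Optimization of the communication graph

Now suppose that each pair of nodes has a budget $a_{ij}=a_{ji}\ge0$. A *candidate network* is any network with
$$\Lambda_{ij}+\Lambda_{ji}\le a_{ij}I .$$
It is an *orientation* if $\Lambda_{ij}=a_{ij}\Pi_{ij}$ for orthogonal projectors with $\Pi_{ij}\Pi_{ji}=0$. In an orientation, two neighbors share at most $n$ scalar channels of quality $a_{ij}$, and each channel is used in one direction. Let $\gamma^\circ(a)$ be the infimum of $\gamma_d$ over all candidate networks.

**Theorem 4.**

(i) For all plants, sensors and budgets,
$$\lambda(a/2)\le\gamma^\circ(a)^{-2}\le\lambda(a).$$
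Every level above $\lambda(a/2)^{-1/2}$ is attained by (3), (5) on an orientation.

(ii) If the graph of $a$ is a tree, or the matrices $S_i$ commute, then $\gamma^\circ(a)=\lambda(a)^{-1/2}$. Every larger level is attained by (3), (5) on an orientation.

(iii) For every $\beta\in(0,2)$ there are budgets on a ring and sensors, with $n=2$, such that $\gamma^\circ(\beta a)^{-2}<\lambda(a)$.

*Proof:* Every candidate network has $\lambda_{\min}(\mathcal C'\mathcal C)\le\lambda(a)$, so Theorem 1 gives $\gamma^\circ(a)^{-2}\le\lambda(a)$.

For (i), apply Lemma 4 to $a/2$ with $\vartheta=2$. For (ii), apply it to $a$ with $\vartheta=1$. In both cases $S_i+\sum_ja_{ij}(I-T_{ij})\ge\mu I$. The projectors of Lemma 5 define an orientation. That lemma, with $\ell=1$ and $\alpha=a_{ij}$, gives $Q(e)\ge\mu\|e\|^2$ for the gains $G_{ij}=(I-T_{ij})\Pi_{ij}$. Lemma 1 completes (i) and (ii).

For (iii), take unit budgets on a ring of $N\ge3$ nodes. Let
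$$\phi=\pi/N,\qquad z_i=(\cos i\phi,\ \sin i\phi)',\qquad Z_i=I-z_iz_i',\qquad S_i=sI+cZ_i .$$
The number $\lambda(a)-s$ does not depend on $s$. As $c\to\infty$, it tends to the minimum of $\sum_i\|e_i-e_{i+1}\|^2$ over unit vectors $e$ with $e_i=x_iz_i$. Since $z_{N+1}=-z_1$, this sum equals $2-2\cos\phi\sum_ix_ix_{i+1}$ with $x_{N+1}=-x_1$. The form $\sum_ix_ix_{i+1}$ then has eigenvalues $\cos((2m-1)\phi)$, $m=1,\dots,N$. Consequently,
$$\lambda(a)-s\to2\sin^2\phi\quad\text{as }c\to\infty.\tag{15}$$

Consider any candidate network for the budgets $\beta a$. Let $\xi_i=z_iz_i'\eta$, where $\eta$ is standard Gaussian in $\mathbf R^2$. For neighbors $i,j$ we have $\theta_{ij}=Z_j\xi_i$, and so $\mathsf E\,\theta_{ij}\theta_{ij}'=\sin^2\!\phi\;Z_j$. The eigenvalues of $Z_j-Z_i$ are $\pm\sin\phi$, which gives
$$\operatorname{tr}\Lambda_{ij}Z_j+\operatorname{tr}\Lambda_{ji}Z_i\le\beta+\operatorname{tr}\Lambda_{ij}(Z_j-Z_i)\le\beta(1+\sin\phi).$$
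Hence $J\le N\beta(1+\sin\phi)\sin^2\phi$. Also, $\mathsf E\|\xi_i\|^2=1$ and $\mathsf E\,\xi_i'S_i\xi_i=s$.

Let $s>2\beta$, and apply Lemma 3 with $d=2\beta$ to any attainable level with $\gamma^{-2}>s$. We obtain
$$\gamma^\circ(\beta a)^{-2}\le s+\frac{\beta(1+\sin\phi)}{1-2\beta/s}\,\sin^2\phi .$$
Choose $N$ and $s$ so that the fraction is below 2. By (15), the right side is below $\lambda(a)$ for large $c$. $\square$

**Remark 3.** Suppose the budgets themselves are to be chosen subject to linear cost constraints. Maximizing $\lambda(a)$ is then a semidefinite program. By Theorem 4, orientations of its solution approach the best level of all affordable networks within a factor of $\sqrt2$. They approach that level itself when the $S_i$ commute. This includes sensors that measure subsets of the coordinates with separate disturbances.

## IV. Illustrative example

Consider a scalar plant with $A\ge0$ and a chain of $N\ge3$ nodes with unit budgets. Only node 1 has a sensor, with $S_1=1$. The eigenvalue and its eigenvector are
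$$\lambda(a)=4\sin^2\frac{\pi}{4N+2},\qquad \psi_i=\sin\frac{\pi i}{2N+1}.$$
Theorem 4 gives
$$\gamma^\circ=\Big(2\sin\frac{\pi}{4N+2}\Big)^{-1}\sim\frac{2N}{\pi}.$$
Orient all links away from the sensor and take $G_{i,i-1}=1-\psi_{i-1}/\psi_i$. By (13), $Q(e)\ge\lambda(a)\|e\|^2$. These gains therefore approach $\gamma^\circ$ as $k\to\infty$, and no centralized controller does better.

For comparison, apply [1, Theorem 2] to the same one-way chain with $P=I$. Use a common tuning parameter $\bar Z_{ij}=z$, as in the example of [1], and put $g=1/(1+z)$. Since $A\ge0$, the Riccati equations there have bounded solutions only if $\bar R_i/\bar\gamma^2<S_i+gd_i$, where $d_i$ is the in-degree of node $i$. The matrix inequality of that theorem then implies
$$e_1^2+\sum_{i\ge2}\big(2ge_i(e_i-e_{i-1})-g^2e_i^2\big)\ge\bar\gamma^{-2}\|e\|^2\quad\text{for all }e.$$
Substituting $e_i=\sin\frac{\pi(i-1)}{N-1}$ gives
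$$\bar\gamma^{-2}\le\frac{\pi^2g}{(N-1)^2}-g^2\le\frac{\pi^4}{4(N-1)^4}.$$
Thus the level certified with any common parameter grows at least quadratically in $N$, while the optimal level grows linearly. For $N=100$, the former exceeds 1986 and the latter is below 64.

## V. Conclusion

We have compared local and centralized innovation feedback for observers of a time-invariant plant when every observer component may be biased. On every symmetric isotropic network, locality costs exactly 3 dB of link quality in the worst case over sensors. Asymmetry can raise the price without bound. If links may be oriented within isotropic budgets, the price is at most 3 dB, and it vanishes for trees and for commuting sensor matrices.

The optimal levels are infima, and approaching them may require a large gain $k$. The lower bounds rely on the adversary's access to all observer components. We have not determined the price for rank-deficient attack matrices or for fixed anisotropic links.
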